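# A dimension-free Bárány–Larman theorem and the expected degree depth of log-concave distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P$ be a log-concave distribution on $\mathbb R^p$. We show that the mean number of independent observations needed to include a point in their convex hull is, up to absolute constant factors, $p$ divided by the halfspace depth of the point. We also show that the probability $w(t)$ of the set of points with halfspace depth at most $t$ satisfies $w(2t)\le Cw(t)$ for an absolute constant $C$. Consequently, for all $p$ and $k$, the probability that a new observation falls outside the convex hull of $k$ previous ones lies between two absolute multiples of $w(p/k)$. Earlier estimates of this probability by the wet part have constants that depend on the dimension. The proofs use zonoid trimmed regions and the slicing theorem of Klartag and Lehec.

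**Key words:** convex hull, expected degree depth, halfspace depth, log-concave distribution, wet part, zonoid trimming

**AMS subject classifications:** 60D05, 62H05, 52A23

## 1 Introduction

The convex hull of a sample covers central points early and outlying points late. Cascos (2007) turned this into a depth function: the expected degree depth $\mathrm{ED}(x)$ is the reciprocal of the mean sample size at which $x$ is first covered. He compared it with the halfspace depth $\mathrm{HD}(x)$, obtaining $\mathrm{ED}\le \mathrm{HD}$ and a lower bound of order $\mathrm{HD}^p$ in $\mathbb R^p$. A theorem of Hayakawa et al. (2023) improves the lower bound, so that every distribution satisfies
$$\frac{\mathrm{HD}(x)}{8p}\le \mathrm{ED}(x)\le \mathrm{HD}(x).\tag{1}$$
This leaves a factor of order $p$ undetermined.

The same comparison, averaged over $x$, is a classical subject of stochastic geometry. Let $M_k$ be the probability mass left outside the convex hull of $k$ independent observations from $P$. Let
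$$w(t):=P(\{x:\mathrm{HD}(x)\le t\})$$
be the probability of the *wet part* of level $t$. In statistical terms, $w(\mathrm{HD}(x))$ is the depth rank of $x$ used by Liu (1995).

Bárány and Larman (1988) proved that, for the uniform distribution on a convex body and large $k$,
$$c\,w(1/k)\le \mathbb EM_k\le C_p\,w(1/k),\tag{2}$$
where $C_p$ depends on the dimension. The upper bound fails for general distributions, see Bárány et al. (2020). Pafis (2026) extended (2) to log-concave distributions, again with a constant depending on $p$. He relied on the doubling inequality of Giannopoulos and Pafis (2026), which for $p\ge2$ and $a>1$ reads
$$w(at)\le C^p\,a\Big(1+\frac{\log a}{p-1}\Big)^{p-1}w(t).\tag{3}$$

We determine the role of the dimension in these comparisons. There are absolute constants $c,C,\gamma>0$ such that, for every $p\ge 1$ and every log-concave distribution on $\mathbb R^p$,
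$$\frac{\mathrm{HD}(x)}{8p}\le \mathrm{ED}(x)\le C\,\frac{\mathrm{HD}(x)}{p}\qquad\text{for all }x\in\mathbb R^p,$$
$$w(at)\le Ca^\gamma w(t)\qquad\text{for all }a\ge1,\ t>0,$$
$$c\,w(p/k)\le \mathbb EM_k\le C\,w(p/k)\qquad\text{for all }k\ge1.$$
Thus the dimension enters the Bárány–Larman theorem only through the level of the wet part, which is $p/k$. The constants depend on the one in the slicing theorem, and we do not evaluate them.

Section 2 collects the facts we need about log-concave distributions and zonoid trimming, including an exact formula for the expected volume of a random convex hull. Section 3 studies the number of observations needed to cover a fixed point. Section 4 contains the doubling inequality and the estimate of $M_k$, and Section 5 some final comments. Two computations with zonoid regions are deferred to an Appendix.

## 2 Classical depths and log-concave distributions

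Throughout, $X,X_1,X_2,\dots$ are independent observations from a distribution $P$ on $\mathbb R^p$, and $K_k:=\mathrm{co}\{X_1,\dots,X_k\}$. The Euclidean unit ball is $\mathbb B$, and $du$ is the surface measure on the unit sphere $S^{p-1}$. The letters $c,C$ denote positive absolute constants that may change from line to line. The halfspace depth is
$$\mathrm{HD}(x):=\inf\{P(H):H\text{ closed halfspace},\ x\in H\}.$$

We call $P$ *log-concave* if it has a log-concave density $f$ on $\mathbb R^p$. Such distributions have the following properties.

**L1** (Prékopa, 1973). Log-concavity is preserved by marginals, by sums of independent vectors and by conditioning on convex sets of positive probability. For convex $A,B$ and $0<s<1$, we have $P((1-s)A+sB)\ge P(A)^{1-s}P(B)^s$.

**L2** (Grünbaum's inequality, see Lovász and Vempala, 2007, Lemma 5.4). Every closed halfspace containing $\mathbb EX$ has probability at least $1/e$.

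**L3** (Fradelizi, 1997). $f(\mathbb EX)\ge e^{-p}\sup f$.

**L4** (Slicing theorem). There is an absolute constant $L\ge1$ such that
$$L^{-p}\le (\sup f)\,(\det \mathrm{Cov}\,X)^{1/2}\le L^p .$$
The lower bound is classical. The upper bound is due to Klartag and Lehec (2025), building on Guan (2024).

**L5** (see Barlow and Proschan, 1975). If $p=1$, the hazard rate $f(s)/\Pr(X>s)$ is nondecreasing. If moreover $X\ge0$, then $\mathrm{Var}\,X\le(\mathbb EX)^2$.

### 2.1 Zonoid trimming

Let $P$ have finite first moment. The zonoid trimmed region of level $\alpha\in(0,1]$, introduced by Koshevoy and Mosler (1997), is the compact convex set
$$\mathrm{ZD}^\alpha(P):=\Big\{\int xg(x)\,dP(x):0\le g\le\alpha^{-1},\ \int g\,dP=1\Big\}.$$
These regions shrink as $\alpha$ grows and are equivariant under all affine maps, including projections. The zonoid depth is $\mathrm{ZD}(x):=\sup\{\alpha:x\in \mathrm{ZD}^\alpha(P)\}$, with $\sup\emptyset=0$.

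Let $q_\alpha(u)$ be the quantile of order $1-\alpha$ of $\langle X,u\rangle$. The support function of $\mathrm{ZD}^\alpha(P)$ is
$$h_\alpha(u)=\frac1\alpha\int_0^\alpha q_a(u)\,da=\inf_{s\in\mathbb R}\Big\{s+\frac1\alpha\,\mathbb E(\langle X,u\rangle-s)_+\Big\},\tag{4}$$
and it is jointly continuous in $(\alpha,u)$. If $P$ is absolutely continuous, $\alpha<1$ and $u\ne0$, the only maximizer of $\langle\cdot,u\rangle$ on $\mathrm{ZD}^\alpha(P)$ is
$$y_\alpha(u):=\mathbb E\big[X\mid\langle X,u\rangle>q_\alpha(u)\big].$$

The next comparison is known, see Huang et al. (2019, Th. 1.1).

**Lemma 1.** *If $P$ is log-concave, then $\mathrm{HD}\le\mathrm{ZD}\le e\,\mathrm{HD}$. If $\alpha=\mathrm{ZD}(x)\in(0,1)$, then $x=y_\alpha(u)$ for some unit vector $u$.*

*Proof.* Let $0<\alpha<1$. The continuous function $a\mapsto\min_{\|u\|=1}(h_a(u)-\langle x,u\rangle)$ is nonnegative for $a<\alpha$ and negative for $a>\alpha$. It therefore vanishes at $\alpha$, which gives $x=y_\alpha(u)$. In particular, $x$ lies in a halfspace of probability $\alpha$, so $\mathrm{HD}(x)\le\alpha$. Applying **L2** to $P$ conditioned on that halfspace gives $\mathrm{HD}(x)\ge\alpha/e$.

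If $\alpha=1$, then $x=\mathbb EX$ and **L2** applies directly. If $\alpha=0$, then for each $a\in(0,1)$ some $u$ satisfies $\langle x,u\rangle>h_a(u)\ge q_a(u)$. Hence $\mathrm{HD}(x)=0$. ∎

We call $P$ *regular* if it is the convolution of a compactly supported distribution with a nondegenerate spherical normal distribution. For regular $P$ and a unit vector $u$, let $f_u$ be the density of $\langle X,u\rangle$. Its hazard rate and mean excess at $q_\alpha(u)$ are
$$\lambda_\alpha(u):=f_u(q_\alpha(u))/\alpha,\qquad \phi_\alpha(u):=h_\alpha(u)-q_\alpha(u)>0 .$$
Let $\Sigma_\alpha(u)$ be the covariance of $X$ given $\langle X,u\rangle=q_\alpha(u)$, regarded as a positive definite operator on $u^\perp$. Hessians of support functions are also restricted to $u^\perp$.

The following is a weighted form of Dupin's theorem on the surface of centres of buoyancy; compare Huang et al. (2019, Sec. 2.4). It is proved in the Appendix.

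**Lemma 2.** *If $P$ is regular, then $h_\alpha(u)$ is smooth for $0<\alpha<1$ and $u\neq0$. On the unit sphere,*
$$\nabla h_\alpha=y_\alpha,\qquad \nabla^2h_\alpha=\lambda_\alpha\Sigma_\alpha,\qquad \alpha\,\partial_\alpha h_\alpha=-\phi_\alpha .$$

We will combine it with a standard change of variables. Let $g_s$, $s_0\le s\le s_1$, be a smooth family of support functions of convex bodies $G_s$, with $\nabla^2g_s$ positive definite and $\partial_sg_s>0$ on the sphere. The map $(s,u)\mapsto\nabla g_s(u)$ parametrizes the shell between $G_{s_0}$ and $G_{s_1}$ bijectively. Thus, for $\psi\ge0$,
$$\int_{G_{s_1}\setminus G_{s_0}}\psi(x)\,dx=\int_{s_0}^{s_1}\!\!\int_{S^{p-1}}\psi(\nabla g_s)\,\partial_sg_s\,\det\nabla^2g_s\;du\,ds.\tag{5}$$

### 2.2 Expected volume of the convex hull

The zonoid regions determine the expected intrinsic volumes $V_j$ of the random convex hull. Log-concavity is not needed here.

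**Proposition 3.** *Let $P$ have finite first moment, $1\le j\le p$ and $k>j$. If $U$ has the $\mathrm{Beta}(j+1,k-j)$ distribution, then*
$$\mathbb EV_j(K_k)=\mathbb EV_j\big(\mathrm{ZD}^U(P)\big).$$

The case $j=1$ follows from the weighted-mean form of the expected convex hull regions, see Dyckerhoff and Mosler (2011). The case $j=p$, $k=p+1$ is the formula for the volume of a lift zonoid, see Mosler (2002). We know no reference for the general case and prove it in the Appendix.

**Corollary 4.** *Let $k>p$ and $r,\alpha>0$. If $\mathbb E(\langle X,u\rangle-r)_+\le r\alpha$ for every unit vector $u$, then*
$$\mathbb E\,\mathrm{vol}(K_k+\mathbb B)\le e^{k\alpha}(r+1)^p\,\mathrm{vol}(\mathbb B).$$

*Proof.* The hypothesis makes $X$ integrable, and (4) gives $\mathrm{ZD}^a(P)\subseteq r(1+\alpha/a)\mathbb B$. For $U$ as in Proposition 3 and $0\le i\le j$, we have $\mathbb EU^{-i}=\binom ki/\binom ji$. Therefore
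$$\mathbb EV_j(K_k)\le V_j(r\mathbb B)\,\mathbb E(1+\alpha/U)^j=V_j(r\mathbb B)\sum_{i=0}^j\binom ki\alpha^i\le e^{k\alpha}V_j(r\mathbb B).$$
The resulting bound is trivial for $j=0$. Steiner's formula completes the proof. ∎

## 3 Degree-type depth functions

Following Cascos (2007), let $d_k(x):=\Pr(x\in K_k)$, with $d_0=0$. The degree of $x$ is $N(x):=\inf\{k:x\in K_k\}$, and
$$\mathrm{ED}(x):=\frac1{\mathbb EN(x)}=\Big(\sum_{k\ge0}(1-d_k(x))\Big)^{-1}.$$
If $x\in K_k$, every closed halfspace containing $x$ contains an observation. Hence $1-d_k(x)\ge(1-\mathrm{HD}(x))^k$, which gives the upper bound in (1).

In the other direction, Hayakawa et al. (2023, Th. 14) proved, for an arbitrary distribution, that $d_k(x)>1-2^{-p}$ whenever $\mathrm{HD}(x)>0$ and $k\ge3p/\mathrm{HD}(x)$. Splitting the sample into independent blocks of size $b=\lceil3p/\mathrm{HD}(x)\rceil\le4p/\mathrm{HD}(x)$, we obtain
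$$1-d_k(x)\le2^{-p\lfloor k/b\rfloor}\le 2^{-p\lfloor k\,\mathrm{HD}(x)/(4p)\rfloor}.\tag{6}$$
In particular $\mathbb EN(x)\le2b$, which gives the lower bound in (1).

### 3.1 A bound for the coverage probability

We will separate the observations that fall in a suitable halfspace from the others, and project the latter radially onto its boundary. The Appendix of Cascos (2007) uses this device to compute $d_k$. We choose the halfspace whose conditional mean is $x$, because the projected observations then satisfy the hypothesis of Corollary 4.

**Lemma 5.** *Let $P$ be log-concave, $T$ a nonzero linear form, and $H=\{T<1\}$ a halfspace of probability $\alpha>0$. Assume that, given $X\in H$, the vector $X$ has mean zero and identity covariance matrix. Set $Z:=X/T(X)$ if $X\notin H$, and $Z:=0$ otherwise. Then*
$$\mathbb E(\langle Z,u\rangle-12)_+\le2\alpha\qquad\text{for every unit vector }u.$$

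*Proof.* Let $A:=\{x:T(x)\le0,\ \langle x,u\rangle\ge-3\}\subseteq H$. Applying **L2** and Chebyshev's inequality to the conditional distribution gives
$$P(A)\ge(1/e-1/9)\alpha\ge\alpha/4.$$

Fix $s\ge12$. For each integer $m\ge2$, consider the convex set
$$E_m:=\{x:m-1\le T(x)<m,\ \langle x,u\rangle>sT(x)\}.$$
Every point $x$ of $(1-1/m)A+(1/m)E_m$ satisfies
$$T(x)<1\qquad\text{and}\qquad\langle x,u\rangle\ge s/2-3\ge s/4 .$$
By Chebyshev's inequality, the set of such points has probability at most $16\alpha/s^2$. So **L1** yields $(\alpha/4)^{1-1/m}P(E_m)^{1/m}\le16\alpha/s^2$, that is,
$$P(E_m)\le\frac\alpha4\Big(\frac{64}{s^2}\Big)^m .$$
Since $64/s^2\le4/9$, summing over $m\ge2$ gives $\Pr(\langle Z,u\rangle>s)\le13\alpha/s^2$. It remains to integrate over $s\ge12$. ∎

**Theorem 6.** *There is an absolute constant $C$ such that, for every log-concave $P$ on $\mathbb R^p$, every $x\in\mathbb R^p$ and every $k\ge0$,*
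$$d_k(x)\le C\Big(\frac{k\,\mathrm{HD}(x)}p\Big)^{1/3}.$$

*Proof.* Put $\alpha=\mathrm{ZD}(x)$ and $\delta=(k\alpha/p)^{1/3}$. By Lemma 1, it suffices to show that $d_k(x)\le C\delta$. We have $d_k(x)=0$ if $k\le p$, by absolute continuity, and also if $\alpha=0$. Thus we may assume $k>p$ and $0<\delta\le1$, so that $0<\alpha<1$.

By Lemma 1, $x$ is the mean of $P$ conditioned on an open halfspace $H$ of probability $\alpha$. After an affine transformation, $x=0$, the conditional covariance is the identity, and $H=\{T<1\}$ with $T$ linear. Given $X\in H$, the variable $1-T(X)$ is nonnegative and log-concave with mean one. Hence $\mathbb E[T(X)^2\mid X\in H]\le1$ by **L5**.

Define $Z_i$ from $X_i$ as in Lemma 5, and let
$$I:=\{i\le k:X_i\in H\},\qquad Q:=\mathrm{co}\{Z_1,\dots,Z_k\}.$$
Since $k\alpha\le p$, Lemma 5 and Corollary 4, applied to the distribution of $Z$ with $r=12$, give
$$\mathbb E\,\mathrm{vol}(Q+\mathbb B)\le(13e)^p\,\mathrm{vol}(\mathbb B).\tag{7}$$

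Let $\Omega$ be the event on which
$$|I|\le p/4,\qquad\sum_{i\in I}T(X_i)^2\le\delta^2p,\qquad\sum_{i\in I}\|X_i\|^2\le\delta^2p^2 .$$
The three left-hand sides have expectations at most $\delta^3p$, $\delta^3p$ and $\delta^3p^2$. By Markov's inequality, $\Pr(\Omega^c)\le4\delta^3+2\delta\le6\delta$.

*A linear relation.* Suppose that $\Omega$ occurs and $0\in K_k$. Write $\sum_{i\le k}\theta_iX_i=0$ with nonnegative coefficients, not all zero. Since $T\ge1$ outside $H$, some $\theta_i$ with $i\in I$ is positive. In particular $I\neq\emptyset$, so $0\in Q$. Rescale so that $\sum_{i\in I}\theta_i^2=1$. Applying $T$ and the Cauchy–Schwarz inequality, we get
$$0\le\sum_{i\notin I}\theta_iT(X_i)=-\sum_{i\in I}\theta_iT(X_i)\le\delta\sqrt p .$$
Consequently,
$$\sum_{i\in I}\theta_iX_i=-\sum_{i\notin I}\theta_iT(X_i)Z_i\in-\delta\sqrt p\,Q .\tag{8}$$

*Discretization.* We use random rounding, as in Livshyts (2021). Keep the sample fixed. Round each $\theta_i$, $i\in I$, independently to one of the two adjacent multiples of $p^{-1/2}$, so that the rounded value $\theta_i'$ has mean $\theta_i$. The mean of $\|\sum_{i\in I}(\theta_i'-\theta_i)X_i\|^2$ over the rounding is at most $p^{-1}\sum_{i\in I}\|X_i\|^2\le\delta^2p$. By (8), some rounded vector $\theta'\in\mathbb R^I$ therefore satisfies
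$$\sum_{i\in I}\theta_i'X_i\in-\delta\sqrt p\,(Q+\mathbb B).\tag{9}$$

Rounding moves the coefficient vector by at most $(|I|/p)^{1/2}\le1/2$. So $\theta'$ belongs to
$$\mathcal N_I:=\{\theta'\in p^{-1/2}\mathbb Z_{\ge0}^I:\ 1/2\le\|\theta'\|\le3/2\}.$$
When $|I|\le p/4$, the integers $\sqrt p\,\theta_i'$ associated with an element of $\mathcal N_I$ have sum at most $\frac32(p|I|)^{1/2}\le p$. Thus $|\mathcal N_I|\le\binom{p+|I|}{|I|}\le4^p$.

*The union bound.* Condition on $I$, with $1\le|I|\le p/4$, and on the observations outside $H$. This fixes $Q$, while the $X_i$ with $i\in I$ are independent with distribution $P(\cdot\mid H)$.

For a fixed $\theta'\in\mathcal N_I$, the vector on the left of (9) is log-concave, with covariance $\|\theta'\|^2$ times the identity. By **L4**, its density is at most $(2L)^p$. The conditional probability that (9) holds for some $\theta'\in\mathcal N_I$ is therefore at most
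$$(8L\delta\sqrt p)^p\,\mathrm{vol}(Q+\mathbb B).$$
Take expectations, and use (7) and $\mathrm{vol}(\sqrt p\,\mathbb B)\le(2\pi e)^{p/2}$. With $C_1=104e\sqrt{2\pi e}\,L$, we obtain
$$d_k(0)\le6\delta+\min\{1,(C_1\delta)^p\}\le(6+C_1)\delta .\qquad∎$$

In particular, there is an absolute constant $c_0\in(0,1]$ such that, for log-concave $P$,
$$d_k(x)\le1/2\qquad\text{whenever }k\,\mathrm{HD}(x)\le c_0p.\tag{10}$$

### 3.2 Comparison with other depths

**Theorem 7.** *There is an absolute constant $C$ such that, for every log-concave $P$ on $\mathbb R^p$ and every $x\in\mathbb R^p$,*
$$\frac{\mathrm{HD}(x)}{8p}\le\mathrm{ED}(x)\le C\,\frac{\mathrm{HD}(x)}p .$$
*Further, if $\mathrm{HD}(x)>0$ and $a\ge1$, then*
$$\Pr\Big(a^{-1}\le\frac{N(x)\,\mathrm{HD}(x)}p\le a\Big)\ge1-Ca^{-1/3}.$$

*Proof.* By (1), the lower bound holds and we may assume $\mathrm{HD}(x)>0$. By (10), at least $c_0p/\mathrm{HD}(x)$ terms of the series for $\mathbb EN(x)$ are at least $1/2$. This gives the upper bound.

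For the last statement, Theorem 6 bounds the probability of the lower tail by $Ca^{-1/3}$. The first inequality in (6) bounds that of the upper tail by $2^{-\lfloor a/4\rfloor}$. ∎

Absolute continuity is not enough for Theorem 7.

**Example 8.** Fix $p$ and a unit vector $v$. Let $P_1$ and $P_2$ be uniform on $v+\frac12\mathbb B$ and $-v+\frac14\mathbb B$, and let $P=(1-\eta)P_1+\eta P_2$. Clearly $\mathrm{HD}(0)\le\eta$. The origin is covered once an observation from $P_2$ has appeared and the convex hull of those from $P_1$ contains $v+\frac14\mathbb B$. Hence $\mathbb EN(0)\le1/\eta+O(1)$ as $\eta\to0$. Together with (1), this gives $\mathrm{ED}(0)/\mathrm{HD}(0)\to1$.

**Remark 9.** The other depth proposed by Cascos (2007) is $\mathrm{CD}(x):=\sup\{1/k:x\in\mathbb EK_k\}$, where $\mathbb EK_k$ is the selection expectation. For log-concave $P$ it is comparable with the halfspace depth; compare Fresen and Vitale (2014).

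Indeed, (4) gives $\mathbb EK_k\subseteq\mathrm{ZD}^{1/k}(P)$. Also, $\max_{i\le k}\langle X_i,u\rangle$ is log-concave for $u\ne0$, so **L2** shows that $\mathrm{HD}\le1-e^{-1/k}<1/k$ outside $\mathbb EK_k$. Thus $\mathrm{HD}/2\le\mathrm{CD}\le e\,\mathrm{HD}$. By Theorem 7, Cascos's two depths satisfy
$$c\,\mathrm{CD}(x)\le p\,\mathrm{ED}(x)\le C\,\mathrm{CD}(x).$$

## 4 The wet part

Theorem 6 and inequality (6) involve different multiples of the level $p/k$. Changing the level by a constant factor costs $C^p$ in (3). We now remove that loss.

### 4.1 Doubling

We will bound from below the probability between the zonoid regions of levels $\alpha$ and $e^{-p}\alpha$, using their Minkowski interpolation. For a regular $P$ with density $f$, let
$$J_\alpha(u):=f(y_\alpha(u))\det\nabla^2h_\alpha(u).$$

**Lemma 10.** *There is an absolute constant $\gamma$ with the following property. If $P$ is regular and log-concave on $\mathbb R^p$, $p\ge2$, $0<\alpha\le1/e$ and $\beta=e^{-p}\alpha$, then at every unit vector*
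$$(h_\beta-h_\alpha)\int_0^1J_\alpha^{1-s}J_\beta^s\,ds\ge\gamma^{-1}\phi_\alpha J_\alpha .$$

*Proof.* Fix $u$ and omit it from the notation. By **L5**, the ratio $\rho:=\lambda_\beta/\lambda_\alpha$ is at least one.

*The ratio $J_\beta/J_\alpha$.* For $0<a\le1/e$, let $m_a$ be the maximum of $f$ on $\{\langle\cdot,u\rangle\ge q_a\}$, and let $m_a'$ be its maximum on the boundary hyperplane. By **L2**, $\langle\mathbb EX,u\rangle\le q_a$. So the segment from $\mathbb EX$ to a point where $m_a$ is attained meets that hyperplane. Log-concavity and **L3** then give
$$e^{-p}m_a\le m_a'\le m_a.\tag{11}$$
Applying **L3** to $P$ conditioned on the halfspace gives also $e^{-p}m_a\le f(y_a)\le m_a$.

The conditional density on the hyperplane is $f/(a\lambda_a)$. By **L4** in dimension $p-1$,
$$L^{-2p}\le\Big(\frac{m_a'}{a\lambda_a}\Big)^2\det\Sigma_a\le L^{2p}.$$
Lemma 2 gives $J_a=f(y_a)\lambda_a^{p-1}\det\Sigma_a$, and therefore
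$$e^{-p}L^{-2p}\le\frac{J_a\,m_a}{a^2\lambda_a^{p+1}}\le e^{2p}L^{2p}.$$
Use the lower bound at $\beta$, the upper bound at $\alpha$, and $m_\beta\le m_\alpha$. With $R:=e^5L^4$, the result is
$$J_\beta/J_\alpha\ge R^{-p}\rho^{p+1}\ge(\rho/R)^p.\tag{12}$$

*The gap $h_\beta-h_\alpha$.* The argument for (11), applied to the univariate density $f_u$, shows that
$$f_u(s)\le e\,f_u(q_a)\qquad\text{for }s\ge q_a,\ 0<a\le1/e.\tag{13}$$
Consider the excess $\langle X,u\rangle-q_a$, conditioned to be positive. Its mean is $\phi_a$. Its density is at most $e\lambda_a$ by (13), and its hazard rate is at least $\lambda_a$ by **L5**. Hence
$$\frac1{2e\lambda_a}\le\phi_a\le\frac1{\lambda_a}.$$
By Lemma 2,
$$\frac{h_\beta-h_\alpha}{\phi_\alpha}=\frac1{\phi_\alpha}\int_\beta^\alpha\frac{\phi_a}a\,da\ge\frac{\lambda_\alpha}{2e}\int_\beta^\alpha\frac{da}{a\lambda_a}.$$
For $\beta\le a\le\alpha$, we have $\lambda_a\le\lambda_\beta$ by **L5**, and $a\lambda_a\le e\alpha\lambda_\alpha$ by (13). Using these two bounds in turn, with $\log(\alpha/\beta)=p$ and $\beta\le\alpha/2$, we obtain
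$$\frac{h_\beta-h_\alpha}{\phi_\alpha}\ge\max\Big\{\frac p{2e\rho},\ \frac1{4e^2}\Big\}.\tag{14}$$

*Conclusion.* We must bound from below the product of the left side of (14) and $\int_0^1(J_\beta/J_\alpha)^sds$.

If $\rho\ge R$, the integral is at least one by (12). The product is then at least $1/(4e^2)$.

If $\rho<R$, the first factor is at least $p/(2eR)$. By (12) and $\rho\geq 1$, the integral is at least
$$\int_0^1R^{-ps}ds\ge\frac1{2p\log R}.$$
The factors $p$ cancel, and $\gamma:=4eR\log R$ works in both cases. ∎

**Theorem 11.** *There are absolute constants $C,\gamma$ such that, for every log-concave $P$ on $\mathbb R^p$,*
$$w(at)\le Ca^\gamma w(t)\qquad\text{for all }t>0\text{ and }a\ge1.$$

*Proof.* If $p=1$, then $w(t)=\min\{2t,1\}$ and the result is clear. Let $p\ge2$ and assume first that $P$ is regular. For $\alpha>0$, put
$$z(\alpha):=P(\{x:\mathrm{ZD}(x)<\alpha\}).$$
For $\alpha<1$ this equals $1-P(\mathrm{ZD}^\alpha(P))$. By Lemma 2 and (5), $z$ is differentiable on $(0,1)$, and
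$$\alpha z'(\alpha)=\int_{S^{p-1}}\phi_\alpha J_\alpha\,du .$$

Let $\alpha\le1/e$ and $\beta=e^{-p}\alpha$. Consider $g_s=(1-s)h_\alpha+sh_\beta$ for $0\le s\le1$. The density $f$ is log-concave, and so is the determinant on positive definite matrices. Therefore
$$f(\nabla g_s)\det\nabla^2g_s\ge J_\alpha^{1-s}J_\beta^s .$$
Now (5) and Lemma 10 give
$$z(\alpha)\ge P\big(\mathrm{ZD}^\beta(P)\setminus\mathrm{ZD}^\alpha(P)\big)\ge\int_{S^{p-1}}(h_\beta-h_\alpha)\int_0^1J_\alpha^{1-s}J_\beta^s\,ds\,du\ge\frac{\alpha z'(\alpha)}\gamma .$$
Thus $z(\alpha)/\alpha^\gamma$ is nonincreasing on $(0,1/e]$.

To handle larger levels, note that a closed halfspace of probability less than $e^{-2}$ is contained in $\{\mathrm{ZD}<1/e\}$, by Lemma 1. Hence $z(1/e)\ge e^{-2}$. Since $z$ is nondecreasing and at most one, we obtain
$$z(a\alpha)\le e^2a^\gamma z(\alpha)\qquad\text{for all }\alpha>0,\ a\ge1.$$
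By Lemma 1 again,
$$w(at)\le z(3at)\le e^2(3a)^\gamma z(t)\le e^2(3a)^\gamma w(t).\tag{15}$$

Finally, let $P$ be any log-concave distribution. For large $n$, condition it on $n\mathbb B$ and convolve with the centred spherical normal distribution of variance $n^{-2}$. The resulting $P_n$ is regular and log-concave, and $\eta_n:=\sup_A|P_n(A)-P(A)|\to0$.

The halfspace depths of $P_n$ and $P$ differ by at most $\eta_n$. Write $w_n$ for the wet part function of $P_n$. Once $\eta_n\le t/2$, inequality (15) gives
$$w(at)\le w_n(2at)+\eta_n\le e^2(12a)^\gamma w_n(t/2)+\eta_n\le e^2(12a)^\gamma(w(t)+\eta_n)+\eta_n .$$
Letting $n\to\infty$ completes the proof. ∎

### 4.2 Probability content of the convex hull

Recall that $M_k=1-P(K_k)$, so that $\mathbb EM_k=\Pr(X_{k+1}\notin K_k)$. The deduction of the upper bounds below from (6) and a doubling inequality follows Pafis (2026, Sec. 3).

**Theorem 12.** *There are absolute constants $c,C>0$ such that, for every $p\ge1$, every log-concave $P$ on $\mathbb R^p$ and every $k\ge1$,*
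$$c\,w(p/k)\le\mathbb EM_k\le C\,w(p/k).$$
*Moreover, for every integer $n\ge1$,*
$$(\mathbb EM_k^n)^{1/n}\le C\,w\Big(\frac{p+n}k\Big).$$

*Proof.* By Fubini's theorem, (10) and Theorem 11,
$$\mathbb EM_k=\int(1-d_k)\,dP\ge\tfrac12\,w(c_0p/k)\ge c\,w(p/k).$$

For the upper bounds, put $t=4(p+n)/k$. Suppose that $\mathrm{HD}(x)\ge jt$ for an integer $j\ge0$. Since $p\lfloor j(p+n)/p\rfloor\ge jn$, inequality (6) gives $1-d_k(x)\le2^{-jn}$.

Let $Y_1,\dots,Y_n$ be further independent observations from $P$. Splitting according to the value of $\max_i\mathrm{HD}(Y_i)$, we obtain
$$\mathbb EM_k^n=\Pr(Y_1,\dots,Y_n\notin K_k)\le\mathbb E\min_i\big(1-d_k(Y_i)\big)\le\sum_{j\ge0}2^{-jn}w((j+1)t)^n .$$
By Theorem 11,
$$(\mathbb EM_k^n)^{1/n}\le\sum_{j\ge0}2^{-j}w((j+1)t)\le C\,w\Big(\frac{p+n}k\Big).$$
The case $n=1$ and one more application of Theorem 11 give the upper bound for $\mathbb EM_k$. ∎

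By the identity of Efron (1965), the expected number of vertices of $K_{k+1}$ is $(k+1)\mathbb EM_k$. This identity and Markov's inequality give the following consequences.

**Corollary 13.** *Let $P$ be log-concave on $\mathbb R^p$, and let $k,n\ge1$ be integers. With absolute constants $c,C>0$:*

1. *the expected number of vertices of $K_{k+1}$ lies between $ck\,w(p/k)$ and $Ck\,w(p/k)$;*
2. *with probability at least $1-e^{-n}$, we have $P(K_k)\ge1-Cw((p+n)/k)$.*

**Remark 14.** The change of level from $1/k$ to $p/k$ is needed. For the uniform distribution on a cube, $w(t)$ is asymptotic to a positive multiple of $t\log^{p-1}(1/t)$ as $t\to0$, see Schütt (1991). Hence $w(p/k)/w(1/k)\to p$ as $k\to\infty$. By Theorems 11 and 12, the best constant $C_p$ in (2), whether for convex bodies or for log-concave distributions, lies between $cp$ and $Cp^\gamma$.

## 5 Concluding remarks

For a log-concave distribution, a sample of size $k$ covers points down to halfspace depth of order $p/k$. We have proved this both for each fixed point and for the total probability left uncovered, with constants independent of the distribution, the dimension and the sample size.

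The event $x\in K_k$ is the feasibility of a linear program. So, by Theorem 7, the statistic $p/N(x)$ estimates a positive halfspace depth of a log-concave distribution within a factor that depends only on the confidence level. It uses at most $8p/\mathrm{HD}(x)$ observations on average and needs no search over directions.

We have not determined the best exponent in Theorem 11. In a fixed dimension and for very large $a$, inequality (3) remains stronger than our bound. The exponent $1/3$ in Theorem 6 has not been optimized either.

## Appendix

**Curvature of the zonoid regions.**

*Proof of Lemma 2.* A regular density is positive, and it and all its derivatives decay faster than any power. So, for any polynomial $\psi$, the function
$$(u,q)\mapsto\mathbb E\big[\psi(X)\mathbf 1\{\langle X,u\rangle>q\}\big]$$
is smooth for $u\ne0$. Its derivative in the direction $(v,q')$ is
$$f_u(q)\,\mathbb E\big[\psi(X)(\langle X,v\rangle-q')\mid\langle X,u\rangle=q\big].$$

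Take $\psi=1$. The implicit function theorem shows that $q_\alpha(u)$ is smooth, with $u$-gradient $\mathbb E[X\mid\langle X,u\rangle=q_\alpha(u)]$. Next take the coordinate functions for $\psi$. This shows that $y_\alpha(u)$ is smooth, with derivative $\lambda_\alpha\Sigma_\alpha v$ in any direction $v\in u^\perp$.

Since $y_\alpha(u)$ is the unique support point in the direction $u$, it equals $\nabla h_\alpha(u)$. Finally, $\alpha\,\partial_\alpha h_\alpha=q_\alpha-h_\alpha$ by (4). ∎

**Expected intrinsic volumes.**

*Proof of Proposition 3.* Convex hulls and zonoid regions both commute with projections. By Kubota's formula, it is therefore enough to treat $j=p$. With $A(\alpha):=\mathrm{vol}(\alpha\,\mathrm{ZD}^\alpha(P))$, the claim becomes
$$\mathbb E\,\mathrm{vol}(K_k)=(k-p)\binom kp\int_0^1(1-\alpha)^{k-p-1}A(\alpha)\,d\alpha.\tag{16}$$
For $p=1$, the measure on $S^0$ below is the counting measure, and determinants and volumes in dimension zero equal one.

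Assume first that $P$ is regular. The volume of $\mathrm{ZD}^\alpha(P)$ is $p^{-1}\int h_\alpha\det\nabla^2h_\alpha\,du$. By (5) and Lemma 2, its derivative in $\alpha$ is $-\alpha^{-1}\int\phi_\alpha\det\nabla^2h_\alpha\,du$. Consequently,
$$A'(\alpha)=\alpha^{p-1}\int_{S^{p-1}}q_\alpha\det\nabla^2h_\alpha\,du=\int_{S^{p-1}}q_\alpha\,f_u(q_\alpha)^{p-1}\det\Sigma_\alpha\,du.\tag{17}$$

Almost surely $K_k$ is simplicial, and
$$\mathrm{vol}(K_k)=\frac1p\sum_Fq_F\,\mathrm{vol}_{p-1}(F),$$
where the facet $F$ has outer unit normal $u_F$ and lies in $\{\langle\cdot,u_F\rangle=q_F\}$. Given $p$ observations in the hyperplane $\{\langle\cdot,u\rangle=q_\alpha(u)\}$, they form a facet with outer normal $u$ with probability $(1-\alpha)^{k-p}$.

Let $\Delta$ be the $(p-1)$-dimensional volume of their simplex. The affine Blaschke–Petkantschin formula (Schneider and Weil, 2008, Th. 7.2.7) replaces integration over $p$ points by integration over their hyperplane and over the points within it, with Jacobian $(p-1)!\,\Delta$. For independent points from the conditional distribution on the hyperplane, expanding the squared determinant gives
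$$\mathbb E\Delta^2=\frac p{(p-1)!}\det\Sigma_\alpha .$$
Integration over the whole sphere accounts for both choices of outer normal. Substituting $|d\alpha|=f_u(q)\,|dq|$, we obtain
$$\mathbb E\,\mathrm{vol}(K_k)=\binom kp\int_{S^{p-1}}\int_0^1(1-\alpha)^{k-p}\,q_\alpha\,f_u(q_\alpha)^{p-1}\det\Sigma_\alpha\,d\alpha\,du .$$
The integral converges absolutely because $\sum_F|q_F|\,\mathrm{vol}_{p-1}(F)$ is integrable. Insert (17) and integrate by parts. Since $A$ tends to zero at both ends of $(0,1)$, this gives (16).

Now let $P$ only have finite first moment. Put $X^{(n)}=X\mathbf 1\{\|X\|\le n\}+G/n$, where $G$ is an independent standard normal vector. These vectors have regular distributions, converge to $X$ almost surely, and are bounded in norm by $\|X\|+\|G\|$.

By (4), their regions $\alpha\,\mathrm{ZD}^\alpha$ are uniformly bounded and lie within Hausdorff distance $\mathbb E\|X^{(n)}-X\|$ of those of $X$. So the right side of (16) converges.

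For the left side, the convex hull of $x_1,\dots,x_k$ is covered by the simplices spanned by the origin and $p$ of these points. Its volume is thus at most $\sum_{|S|=p}\prod_{i\in S}\|x_i\|$. By independence, this provides an integrable bound, and dominated convergence completes the proof. ∎
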